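# StagedSketch: Optimal Curvature Estimates for Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** SketchySGD builds its preconditioner from one parallel batch of Hessian-vector products. If the Hessian has $\rho$-dissimilarity $\tau$ and effective dimension $d$, this takes about $\tau d$ per-sample products. We ask what each further batch is worth. With $q$ rounds, the optimal number of products is $\tau+d\,\tau^{\alpha_q}$, up to logarithmic factors that are uniform in $q$. The exponents solve a one-dimensional max–min recursion. They begin $1,1,\frac23,\frac47,\frac12,\frac{13}{30}$, and $q\alpha_q\to4$. In particular, the SketchySGD sketch is optimal among methods with one or two rounds, while a third round gives a polynomial saving. The upper bound is attained by a new method, StagedSketch, whose query count involves no condition number. The lower bound holds for all randomized algorithms, even those that only compute one approximate Newton step.

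## 1. Introduction

Stochastic second-order methods minimize a convex finite sum $f=\frac1n\sum_if_i$ on $\mathbb R^p$ using an estimate of its curvature. Fix the current iterate, and write $H_i=\nabla^2f_i$ and $H=\frac1n\sum_iH_i$. Given $\rho>0$, the goal is a preconditioner $P=\hat H+\rho I$ with
$$(1-\zeta)P\preceq H+\rho I\preceq(1+\zeta)P. \tag{1.1}$$

Frangella, Rathore, Zhao and Udell [5] obtain (1.1) from a Nyström approximation of a subsampled Hessian. Their batch size is governed by the $\rho$-dissimilarity $\tau$, and their rank by the effective dimension $d$. Every sampled Hessian is multiplied by every test vector, so the cost is $\tilde O(\tau d)$ per-sample Hessian-vector products (hvps). All of these can be issued at once.

An adaptive method could do better. It could steer its test vectors away from curvature it has already found, and concentrate on samples that are still poorly approximated. However, every round of adaptation is another synchronization and another visit to the data. This leads to our question.

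*How many hvps does (1.1) require when they must be issued in $q$ batches?*

The answer is governed by a recursion. Let $\psi_0(c)=0$ for $c>0$ and $\psi_0(c)=+\infty$ for $c\le0$. Define
$$\psi_{r+1}(c)=\max_{0\le u\le1}\min\{u+\psi_r(c+u),\ \psi_r(c+u-1)\},\qquad \alpha_q=\frac1{1+\psi_{q-1}(1)}. \tag{1.2}$$
We prove that $\tilde\Theta(\tau+d\,\tau^{\alpha_q})$ hvps are necessary and sufficient at constant accuracy.

| Rounds $q$ | 1 | 2 | 3 | 4 | 5 | 6 | $q\to\infty$ |
|---|---|---|---|---|---|---|---|
| Exponent $\alpha_q$ | $1$ | $1$ | $2/3$ | $4/7$ | $1/2$ | $13/30$ | $(4+o(1))/q$ |

Here is the intuition for three rounds, ignoring logarithms. First learn $\tau^{2/3}$ of the $\tau$ samples completely. Another sample then has, on average, only $d\tau^{-2/3}$ directions of new curvature. Next give each sample $d\tau^{-1/3}$ test vectors. By Markov's inequality this finishes all but $\tau^{2/3}$ samples, and the third round learns those. With more rounds, small batches can improve the test vectors while large batches are being thinned out. Recursion (1.2) describes the best way to overlap these two activities.

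### 1.1. StagedSketch

StagedSketch splits the Hessian batch into blocks of doubling size. In each round, every block divides a fixed budget among its unfinished samples. It shapes its test vectors using what the smaller blocks have learned. The subroutine `Probe` and the parameters are given in Section 2.

> **Algorithm 1: StagedSketch**
>
> 1. Draw $b=2^{h+1}-1$ indices $i_t$ independently and uniformly, and set $A_t=H_{i_t}/b$. Split the samples into blocks $S_0,\dots,S_h$ with $|S_j|=2^j$. All samples start as *pending*.
> 2. For $r=1,\dots,q$, do the following for all blocks $j$ in parallel.
>    - Let $P_{r-1,j}$ be $\rho I$ plus all sketches accepted before round $r$ from blocks $0,\dots,j-1$.
>    - Let $\bar n\ge1$ be the least power of two that is at least the number of pending samples in $S_j$. Set $\theta_{r,j}=KD/\bar n$.
>    - For each pending $t\in S_j$, call `Probe`$(A_t,\ P_{r-1,j}/m,\ \lceil2m\theta_{r,j}\rceil+k_0)$. If it accepts, store the sketch $\hat A_t$. The sample is then no longer pending.
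> 3. Return the sum $\hat H$ of the accepted sketches.

**Contributions.**

1. We show that StagedSketch achieves (1.1) in $q$ rounds with $\tilde O(\tau+d\,\tau^{\alpha_q})$ hvps.
2. We prove a matching lower bound for every $q$, $\tau$ and $d$, with no restriction on the queries or the form of the output.
3. We compute the first exponents and show that $\alpha_q\sim4/q$.

### 1.2. Roadmap

Section 2 completes the description of the method, and Section 3 discusses earlier work. Section 4 states the supporting results and then proves the two main theorems. The supporting results are proved in Appendix A.

### 1.3. Notation

We write $\preceq$ for the Loewner order and $H^\rho=H+\rho I$. For $A\succeq0$ and $W\succ0$, define
$$d^\rho_{\rm eff}(A)=\operatorname{tr}\big(A(A+\rho I)^{-1}\big),\qquad \operatorname{lev}(A,W)=\operatorname{tr}\big(A(A+W)^{-1}\big)=d^1_{\rm eff}(W^{-1/2}AW^{-1/2}).$$
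The effective dimension is monotone and concave in $A$. The leverage decreases in $W$, and $\operatorname{lev}(A,W/\lambda)\le\lambda\operatorname{lev}(A,W)$ for $\lambda\ge1$. The $\rho$-dissimilarity of [5] is
$$\tau^\rho(H)=\max_i\lambda_1\big((H^\rho)^{-1/2}(H_i+\rho I)(H^\rho)^{-1/2}\big)\le n.$$
A Gaussian matrix has independent standard normal entries. A tilde hides a fixed power of $\log(2\tau d/\zeta)$. Hidden constants and powers never depend on $q$.

## 2. StagedSketch: implementation and parameter selection

**Nyström approximation.** For $B\succeq0$, set
$$B\langle\Omega\rangle=B\Omega(\Omega^TB\Omega)^\dagger\Omega^TB=B^{1/2}\Pi B^{1/2},$$
where $\Pi$ projects onto the range of $B^{1/2}\Omega$. This matrix lies between $0$ and $B$, and it increases when columns are appended to $\Omega$.

**Probing one sample.** Nyström approximations underestimate, and their errors would accumulate over the batch. We remove almost all of this bias by choosing the rank at random, in the manner of Rhee and Glynn [10]. A separate test decides whether the budget was large enough.

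> **Algorithm 2: `Probe`$(A,W,k)$**
>
> 1. Let $B=W^{-1/2}AW^{-1/2}$. Draw $\nu\in\{0,\dots,J\}$ with $\mathbb P(\nu\ge l)=2^{-l}$.
> 2. Draw independent Gaussian matrices $\Omega',\Psi,\Omega$ with $10k$, $k$ and $80\cdot2^Jk$ columns. Let $\Omega_l$ be the first $80\cdot2^lk$ columns of $\Omega$.
> 3. Compute $B\Omega'$, $B\Psi$ and $B\Omega_\nu$ in one batch.
> 4. Set $R=B-B\langle\Omega'\rangle$. Reject if $k^{-1}\operatorname{tr}(\Psi^TR\Psi)>4k$.
> 5. Otherwise accept. With $N_l=B\langle\Omega_l\rangle$, return
> $$\hat A=W^{1/2}N_0W^{1/2}+Z,\qquad Z=\sum_{l=1}^{\nu}2^l\,W^{1/2}(N_l-N_{l-1})W^{1/2}.$$

Since $\mathbb E2^\nu=1+J/2$, a call uses $O(Jk)$ hvps in expectation.

**Parameters.** Let $C_0$ be a large absolute constant. Let $h$ be the least integer with $2^h\ge C_0\tau\zeta^{-2}\log(2d)$, and replace $q$ by $\min\{q,h\}$. Set
$$J=h+1,\qquad D=100d,\qquad k_0=\lceil C_0h\rceil,\qquad m=\lceil C_0q^2h\zeta^{-2}\log(hD)\rceil,$$
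$$\Lambda=200q(h+1)^2,\qquad \beta=2^{h\alpha_q},\qquad K=8q\Lambda^2\beta.$$

**Rank of the output.** Suppose (1.1) holds with $\zeta\le1/2$. Then $\lambda_i(\hat H)>4\zeta\rho$ implies $\lambda_i(H)>\zeta\rho$, which holds for at most $2d/\zeta$ indices. Discarding the other eigenvalues changes $P$ by a factor of at most $1+4\zeta$. The result can therefore be stored and applied just like the SketchySGD preconditioner.

## 3. Comparison to previous work

**Sketched preconditioners.** Nyström preconditioning is analyzed in [7, 13], and is combined with subsampling in [5, 6]. For a given rank, these constructions use one round. We know of no earlier work that determines the optimal count for each number of rounds.

| Method | Rounds | Per-sample hvps at constant accuracy |
|---|---|---|
| Nyström on the full Hessian [7] | 1 | $\tilde O(nd)$ |
| SketchySGD, PROMISE [5, 6] | 1 | $\tilde O(\tau d)$ |
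| StagedSketch (Theorem 4.8) | $q$ | $\tilde O(\tau+d\,\tau^{\alpha_q})$ |
| Any method (Theorem 4.9) | $q$ | $\tilde\Omega(\tau+d\,\tau^{\alpha_q})$ |

**Iterative sampling.** Cohen et al. [3] show that a uniform sample of rows gives useful leverage estimates for the remaining rows. We use their leave-one-out argument and their geometric sequence of sample sizes. Ghadiri et al. [8] use block leverage scores to turn a product into a sum in the communication cost of distributed regression, with polylogarithmically many rounds. Their servers hold explicit rows and can compute freely with them. In our setting, even learning that a sample needs more attention costs hvps and rounds.

**Lower bounds.** Matrix-vector lower bounds for a single matrix appear in [2, 4]. Our preliminary bound of $p-1$ products uses the Wishart argument of [2]. Nested populations of increasingly rare hard items are familiar from round lower bounds for bandits [1, 11]. Here the items also share curvature, so learning one changes the cost of learning the others.

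## 4. Theory

### 4.1. Assumptions

**Assumption 4.1.** Each $H_i$ is positive semidefinite, $\tau^\rho(H)\le\tau$, and $d^\rho_{\rm eff}(H)\le d$. The positive integers $\tau$ and $d$ are known.

A query $(i,v)$ returns $H_iv$. A *$q$-round algorithm* submits $q$ batches of queries, each depending on its randomness and on earlier answers. Its cost is the worst-case total number of queries. All other computation is free and exact.

### 4.2. The exponents

**Lemma 4.2 (Properties of the recursion).** Each $\psi_r$ is nonnegative, nonincreasing and upper semicontinuous. It is finite exactly on $(0,\infty)$, and $\psi_{r+1}\ge\psi_r$. Moreover:

1. If a real number $a$ exceeds $\psi_{r+1}(c)$, then some $u\in[0,1]$ satisfies both $a-u>\psi_r(c+u)$ and $a>\psi_r(c+u-1)$.
2. The exponents $\alpha_1,\dots,\alpha_6$ are $1,1,\frac23,\frac47,\frac12,\frac{13}{30}$.
3. For $q\ge3$, we have $\frac{q+3}4\le\frac1{\alpha_q}\le\frac{q+3}4+\sqrt q$. In particular, $q\alpha_q\le4$ for all $q$.

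The proof is in Appendix A.1. The maximizer in (1.2) drives the upper bound, and item 1 drives the lower bound.

### 4.3. Quality of the StagedSketch preconditioner

**Lemma 4.3 (One probe).** There is an event of probability at least $1-5e^{-k/11}$, depending only on the Gaussian matrices, on which the following hold.

1. If $\operatorname{lev}(A,W)\le k$, then `Probe` accepts.
2. If it accepts, then $0\preceq Z\preceq2JW$ for every value of $\nu$, and $0\preceq A-\mathbb E_\nu\hat A\preceq2^{-J}W$.

For $0\le j\le h+1$, let $M_{r,j}$ be $\rho I$ plus the sum of the matrices $A_t$ accepted in rounds $1,\dots,r$ from blocks $0,\dots,j-1$. Let $P_{r,j}$ be the same sum with $\hat A_t$ in place of $A_t$.

**Proposition 4.4 (Accuracy).** With probability at least $0.96$, the following hold for all $r$ and $j$.

1. $(1-\zeta/8)H^\rho\preceq\rho I+\sum_tA_t\preceq(1+\zeta/8)H^\rho$.
2. $d^\rho_{\rm eff}(\sum_tA_t)\le D$.
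3. $(1-\zeta/4)M_{r,j}\preceq P_{r,j}\preceq(1+\zeta/4)M_{r,j}$.
4. Each $t\in S_j$ with $\operatorname{lev}(A_t,M_{r-1,j})\le\theta_{r,j}$ is accepted by the end of round $r$.

The next result describes how a small block helps a larger one.

**Proposition 4.5 (Pending samples).** With probability at least $0.95$, the conclusions of Proposition 4.4 hold and there are numbers $\phi_{r,j}\in[0,1]$ with the following properties. After round $r$, at most $\Lambda2^j\phi_{r,j}$ samples of $S_j$ are pending. For $0\le r<q$,
$$\phi_{r+1,j}=0\quad\text{if }2^j\phi_{r,j}\le2\beta, \tag{4.1}$$
$$\phi_{r+1,j}\le\phi_{r,j'}+\frac{2^{j-j'}}{4q\beta}\,\phi_{r,j}\quad\text{for all }0\le j'<j. \tag{4.2}$$

These three results are proved in Appendices A.2–A.4.

### 4.4. Controlling what an algorithm can learn

We now construct the hard instances. In the lower bound, $h$ and $\beta$ are new parameters. Set $\rho=1$. Fix an integer $h\ge1$ and a power of two $w$ such that
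$$5\cdot2^h\le n,\qquad (h+1)(1+\log_2w)\,w<p. \tag{4.3}$$

**Hidden data.** Let $\omega$ consist of the following independent coordinates, for $0\le\ell\le h$ and $0\le k\le\log_2w$.

- *Frames:* Gaussian matrices $\Gamma_{\ell,k,s}$ of size $p\times w2^{-k}$, for $1\le s\le2^k$.
- *Labels:* indices $s_{i,\ell,k}$, uniform on $\{1,\dots,2^k\}$, for each component $i$.
- *Coins:* fair bits $\xi_{i,1},\dots,\xi_{i,h}$, for each component $i$.

Component $i$ *has layer* $\ell$ if $\xi_{i,1}=\dots=\xi_{i,\ell}=1$. Every component has layer $0$. By (4.3), the frames have fewer than $p$ columns in total.

**Hessians.** Let $U_{i,\ell}$ be the concatenation over $k$ of the frames $\Gamma_{\ell,k,s_{i,\ell,k}}$. Let $X_i$ and $Z_{i,\ell}$ be further independent Gaussian matrices. Put $\sigma_\ell=\sigma^{4^{h-\ell}}$ and
$$H_i=I+\frac{X_i+X_i^T}{\sigma}+\sum_{\ell:\ i\text{ has layer }\ell}\Big[\sigma_\ell^3U_{i,\ell}U_{i,\ell}^T+\sigma_\ell\big(U_{i,\ell}Z_{i,\ell}^T+Z_{i,\ell}U_{i,\ell}^T\big)\Big]. \tag{4.4}$$
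The noise in each layer serves to conceal the deeper layers. We let $\sigma\to\infty$ with $n,p,q$ fixed, and write $O_P(1)$ for quantities that are bounded in probability.

Completing the square shows that each bracket dominates $\frac12\sigma_\ell^3U_{i,\ell}U_{i,\ell}^T-2\sigma_\ell^{-1}Z_{i,\ell}Z_{i,\ell}^T$. Hence, with probability $1-o(1)$,
$$H_i\succeq\tfrac12\sum_{\ell:\ i\text{ has layer }\ell}\sigma_\ell^3U_{i,\ell}U_{i,\ell}^T\succeq0\quad\text{for all }i. \tag{4.5}$$

**Disclosure.** Fix a deterministic $q$-round algorithm of cost $Q$, which may depend on $\sigma$. By Gram–Schmidt, we may assume that its queries to each component are orthonormal. For the analysis, we disclose part of $\omega$ after each round.

Let $N_i$ be the number of queries made so far to component $i$. Call a frame *fresh* if it was undisclosed when the round began. For each component with $N_i\ge1$ that is not yet *exhausted*, start from its first undisclosed layer $\ell$ and proceed as follows.

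1. If $1\le\ell\le h$, disclose $\xi_{i,\ell}$. If this coin is $0$, or if $\ell>h$, declare the component exhausted and stop.
2. Otherwise *disclose layer $\ell$*: reveal its labels and the frames they select.
3. If one of these frames is fresh and has at least $N_i$ columns, *halt*. Otherwise repeat with layer $\ell+1$.

Let $\mathcal G_r$ be generated by the answers and disclosures of the first $r$ rounds.

**Lemma 4.6 (Nothing else is learned).** Let $\Delta_r$ be the total variation distance between the law of the undisclosed coordinates given $\mathcal G_r$ and their prior law. Then $\mathbb E\Delta_r\to0$ for each $r\le q$.

Let $\mu_r(\ell)$ count the components whose layer $\ell$ has been disclosed after round $r$. We measure progress by
$$\Phi_r(\ell)=\sum_{\ell\le\ell'\le h}2^{\ell'}\mu_r(\ell').$$

**Proposition 4.7 (Progress in one round).** Let $\beta\ge1$ and $Q\le\beta w$, and put $\Lambda_*=500qh^3$. With probability at least $0.99-o(1)$, for all $0\le r<q$ and $0\le\ell'\le\ell<h$,
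$$\Phi_{r+1}(\ell+1)\le\frac{\Lambda_*}5\Big[\Phi_r(\ell')+2^{\ell'+1}\beta\max\{1,2^{-\ell}\Phi_r(\ell)\}\Big]. \tag{4.6}$$

The proofs are in Appendices A.5 and A.6.

### 4.5. Complexity with $q$ rounds

**Theorem 4.8 (Upper bound).** Let $q\ge1$ and $\zeta\in(0,1/2]$. Under Assumption 4.1, StagedSketch achieves (1.1) with probability at least $0.9$, using at most $q$ rounds and
$$\tilde O\Big(\zeta^{-2}\big[\tau+d\,(\tau/\zeta^2)^{\alpha_q}\big]\Big)\ \text{hvps}.$$

For the lower bound we consider an easier task. Given $g$, call $x$ an *approximate Newton step* if
$$\|x-x_\star\|_{H^\rho}\le\tfrac12\|x_\star\|_{H^\rho},\qquad x_\star=(H^\rho)^{-1}g.$$
If $P$ satisfies (1.1) with $\zeta=1/2$, then $P^{-1}g$ is such a step.

**Theorem 4.9 (Lower bound).** Let $n=\tau$, $p=d$, $\rho=1$ and $g=e_1$. Suppose a randomized $q$-round algorithm returns an approximate Newton step with probability at least $2/3$ on every instance satisfying Assumption 4.1. Then its cost is $\tilde\Omega(\tau+d\,\tau^{\alpha_q})$.

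**Discussion.** At $\zeta=1/2$ the two theorems match up to logarithmic factors, for all $q$, $\tau$ and $d$. They also show that, in the worst case, one Newton step costs as much as the whole preconditioner. Replacing the sketch by a Krylov or stochastic solver therefore cannot improve the trade-off.

### 4.6. When do extra rounds improve on a single sketch?

Combining the two theorems with Lemma 4.2 gives the following.

**Corollary 4.10.** At $\zeta=1/2$, the optimal cost is $\tilde\Theta(\tau d)$ with one or two rounds, $\tilde\Theta(\tau+d\tau^{2/3})$ with three, and $\tilde\Theta(\tau+d\sqrt\tau)$ with five. When $d=\tau$, reaching cost $\tilde O(\tau)$ takes $\Theta(\log\tau/\log\log\tau)$ rounds.

**Remark 4.11 (Scope).** These results concern guarantees that depend only on $\tau$ and $d$, as the batch size and rank in [5] do. Additional structure can help. For example, one hvp reveals a rank-one component of a generalized linear model. The instances (4.4) also have very large $\|H\|/\rho$, so Theorem 4.9 does not address the case where this ratio is bounded.

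### 4.7. Proofs of Theorem 4.8 and Theorem 4.9

**Proof of Theorem 4.8.** Work on the event of Proposition 4.5. We claim that, for $r\le q$,
$$c>0,\quad a\le\psi_r(c),\quad 2^j\le\beta^{a+c}\quad\Longrightarrow\quad\phi_{r,j}\le(1+r/q)\beta^{-a}. \tag{4.7}$$
For $r=0$ we have $a\le0$, and the claim is trivial.

Assume (4.7) for some $r<q$. Let $c>0$, $a\le\psi_{r+1}(c)$ and $2^j\le\beta^{a+c}$. The maximizer $u$ in (1.2) satisfies
$$a-u\le\psi_r(c+u),\qquad a\le\psi_r(c+u-1).$$
The first inequality gives $\phi_{r,j}\le2\beta^{u-a}$. If $c+u\le1$ or $2^j\le2\beta$, then $2^j\phi_{r,j}\le2\beta$, and (4.1) gives $\phi_{r+1,j}=0$.

Otherwise, set $j'=j-1-\lfloor(1-u)\log_2\beta\rfloor$. Then
$$0\le j'<j,\qquad 2^{j-j'}\le2\beta^{1-u},\qquad 2^{j'}\le\beta^{a+c+u-1}.$$
The induction hypothesis applies to block $j'$ with the pair $(a,c+u-1)$. By (4.2),
$$\phi_{r+1,j}\le\Big(1+\frac rq\Big)\beta^{-a}+\frac{2\beta^{1-u}}{4q\beta}\cdot2\beta^{u-a}=\Big(1+\frac{r+1}q\Big)\beta^{-a}.$$
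This proves (4.7).

Now take $r=q-1$, $c=1$ and $a=\psi_{q-1}(1)$, so that $\beta^{a+1}=2^h$. Every block satisfies $2^j\phi_{q-1,j}\le2\beta$. By (4.1), no sample is pending after round $q$. Items 1 and 3 of Proposition 4.4 then give
$$(1-\zeta/2)H^\rho\preceq\hat H+\rho I\preceq(1+\zeta/2)H^\rho,$$
which implies (1.1).

In each round, the values of $k$ used in block $j$ sum to at most $2mKD+2^j(k_0+1)$. The expected number of hvps is therefore
$$O\big(qJ(hmKD+bk_0)\big)=\tilde O\big(\zeta^{-2}(\tau+d\beta)\big).$$
Here $\beta=\tilde O((\tau/\zeta^2)^{\alpha_q})$. If $q$ was replaced by $h$, then $\beta\le16$ by Lemma 4.2, so the bound still holds. Aborting at $100$ times the bound on the expectation makes the cost deterministic and adds at most $0.01$ to the failure probability. ∎

**Proof of Theorem 4.9.** Since $n=\tau$ and $p=d$, every positive semidefinite instance satisfies Assumption 4.1. Let $Q$ be the cost. We enforce the limits $Q$ and $q$ on all other inputs as well. Against a fixed input distribution, we may take the algorithm to be deterministic.

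*Step 1: a Newton step exposes a direction of low curvature.* Suppose a unit vector $v_0$ has $v_0^THv_0\le2$ and $g^Tv_0\ne0$. By Cauchy–Schwarz, $E:=\|x_\star\|^2_{H^\rho}\ge(g^Tv_0)^2/3$. An approximate step satisfies $\|x\|\ge g^Tx\ge E/2$ and $x^THx\le9E/4$. So $v=x/\|x\|$ satisfies
$$v^THv\le27/(g^Tv_0)^2. \tag{4.8}$$

*Step 2: two bounds valid for all $q$.* Compare the zero instance with one in which a uniformly random component equals $9nI$. No output is correct for both, and the special component is queried with probability at most $Q/n$. Hence $Q\ge n/3$.

Next let every $H_i$ equal $\sigma\Gamma\Gamma^T$, where $\Gamma$ is a $p\times(p-1)$ Gaussian matrix. Suppose $Q\le p-2$. Treat $x$ as one more query, and pad the queries to an orthonormal matrix $V$ with $p-1$ columns.

After a query to a Wishart matrix, the Schur complement is independent of the answer. It is again Wishart, with dimension and degrees of freedom reduced by one. By induction, $\det(V^T\Gamma\Gamma^TV)$ is a product of independent $\chi^2_{p-1},\dots,\chi^2_1$ variables. As $\|\Gamma\|=O_P(1)$, we get $1/\lambda_{\min}(V^T\Gamma\Gamma^TV)=O_P(1)$. Thus $v^THv\to\infty$ in probability, contradicting (4.8) with $v_0\perp\Gamma$. Hence $Q\ge p-1$.

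Set $h=\lfloor\log_2(n/5)\rfloor$. These two bounds prove the theorem if $h<1$ or $p\le h+1$. They also prove it if $q>h$, since then $n^{\alpha_q}=O(1)$.

In the remaining case, let $w$ be the largest power of two satisfying (4.3). Then $w=\tilde\Omega(p)$ and $\beta:=Q/w\ge1$. Draw the instance from (4.4).

*Step 3: the recursion limits progress.* Work on the event (4.6), and put $\ell_r(a)=\lceil a\log_2\beta\rceil+r$. We claim that
$$a>\psi_r(c)\quad\Longrightarrow\quad\Phi_r(\ell_r(a))\le\Lambda_*^r\beta^{a+c}. \tag{4.9}$$
This holds for $r=0$ because $\Phi_0=0$.

Let $a>\psi_{r+1}(c)$, and take $u$ from item 1 of Lemma 4.2. Then $a-u>0$ and $c+u-1>0$. Put $\ell'=\ell_r(a-u)$ and $\ell=\ell_r(a)$, so that $0\le\ell'\le\ell$ and $\ell_{r+1}(a)=\ell+1$. If $\ell\ge h$, there is nothing to prove. Otherwise the induction hypothesis gives
$$\Phi_r(\ell')\le\Lambda_*^r\beta^{a+c},\qquad \Phi_r(\ell)\le\Lambda_*^r\beta^{a+c+u-1}.$$
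We also have
$$2^{\ell'-\ell}\le2\beta^{-u},\qquad 2^{\ell'+1}\beta\le2^{r+2}\beta^{a-u+1}\le4\Lambda_*^r\beta^{a+c}.$$
So the bracket in (4.6) is at most $5\Lambda_*^r\beta^{a+c}$, which proves (4.9).

Suppose, for a contradiction, that $\Lambda_*^q\beta^{1/\alpha_q}<2^h$. Choose $a>\psi_{q-1}(1)$ with $\Lambda_*^q\beta^{a+1}<2^h$. Put $\ell'=\ell_{q-1}(a)$ and $\ell=h-1$. Then $2^{\ell'}\le2^q\beta^a<2^h$, so $\ell'\le\ell$, and
$$\Phi_{q-1}(\ell)\le\Phi_{q-1}(\ell')\le\Lambda_*^{q-1}\beta^{a+1}\le2^\ell.$$
One more application of (4.6) yields
$$\Phi_q(h)\le\frac{\Lambda_*}5\big(\Lambda_*^{q-1}+2^{q+1}\big)\beta^{a+1}\le\Lambda_*^q\beta^{a+1}<2^h.$$
Thus $\mu_q(h)=0$, and no frame of layer $h$ is ever disclosed.

*Step 4: the algorithm fails.* Let $\gamma$ be the first column of $\Gamma_{h,0,1}$. Some component has layer $h$ with probability at least $1-e^{-5}>0.99$. In that case (4.5) gives $H\succeq\frac{\sigma^3}{2n}\gamma\gamma^T$.

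Let $v_0$ be the normalized projection of $g$ onto the orthogonal complement of all the frames. Then $1/(g^Tv_0)^2=O_P(1)$, and $v_0^THv_0\le2$ with probability $1-o(1)$. By (4.8), success forces $(\gamma^Tv)^2\le1/\sigma$, outside an event of probability $0.01+o(1)$.

However, $v$ is $\mathcal G_q$-measurable. By Lemma 4.6, the probability that $\gamma$ is undisclosed and $(\gamma^Tv)^2\le1/\sigma$ is $o(1)$. The success probability is therefore at most $0.02+o(1)$. This is a contradiction, since by (4.5) the instance is admissible with probability $1-o(1)$.

We conclude that
$$Q=\beta w\ge w\,(2^h/\Lambda_*^q)^{\alpha_q}\ge w\,2^{h\alpha_q}\Lambda_*^{-4}=\tilde\Omega(p\,n^{\alpha_q}),$$
where we used $q\alpha_q\le4$ and $q\le h$. Together with $Q\ge n/3$, this proves the theorem. ∎

## 5. Conclusion

We have determined, up to logarithmic factors, how the cost of a SketchySGD-type preconditioner depends on the number of rounds. One recursion describes both what StagedSketch achieves and what any algorithm can achieve.

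The results count queries in exact arithmetic. The logarithmic factors in our parameters are large, and we report no experiments, so the practical value of a three-round sketch remains untested. The optimal trade-off when $\|H\|/\rho$ is also bounded is left open.

## Appendix A. Proofs of the supporting results

### A.1. Proof of Lemma 4.2

The basic properties follow by induction, since maximizing over a compact interval preserves upper semicontinuity. Taking $u=0$ gives $\psi_{r+1}\ge\psi_r$.

*Item 1.* The sets $\{u:u+\psi_r(c+u)<a\}$ and $\{u:\psi_r(c+u-1)<a\}$ are open in $[0,1]$ and cover it. Since $\psi_r(c)<a$, the first contains $0$ and the second contains $1$. By connectedness they intersect.

*Item 2.* For $c>0$, successive substitution gives
$$\psi_1(c)=(1-c)_+,\qquad\psi_2(c)=(1-\tfrac c2)_+,\qquad\psi_3(c)=\max\{\tfrac32-c,\ \tfrac54-\tfrac c2,\ 1-\tfrac c3,\ 0\},$$
$$\psi_4(c)=\max\{\tfrac74-c,\ \tfrac{5-2c}3,\ \tfrac{10-3c}7\}\quad\text{for }c\le2.$$
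At each step, the first term in (1.2) is nondecreasing in $u$ and the second is nonincreasing. So the maximum is at their crossing, or at the jump $u=1-c$. For $\psi_5(1)$, both terms equal $17/13$ at $u=7/13$. Hence $\psi_r(1)=0,0,\frac12,\frac34,1,\frac{17}{13}$ for $r=0,\dots,5$.

*Item 3.* Starting from $\psi_2$ and always taking $u=1/2$ gives $\psi_r(c)\ge\frac{r+2}4-\frac c2$ for $r\ge2$. This is the lower estimate.

For the upper estimate, let $R=\sqrt q$ and $F(c)=(R-c)_+^2/(2R)$. On $(0,\infty)$, the derivative $F'$ lies in $[-1,0]$ and is $(1/R)$-Lipschitz. Given $c>0$, let $u_0=-F'(c)=(1-c/R)_+$. Then $c+u_0-1>0$, and
$$\max\{u_0+F(c+u_0),\ F(c+u_0-1)\}\le F(c)+u_0(1-u_0)+\frac1{2R}.$$
In (1.2), use the first term when $u\le u_0$ and the second when $u\ge u_0$. Induction gives $\psi_r\le F+r(\frac14+\frac1{2R})$ on $(0,\infty)$. Since $F\le R/2$ there, $\psi_{q-1}(1)\le\frac{q-1}4+\sqrt q$. ∎

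### A.2. Proof of Lemma 4.3

We need an explicit form of a Nyström bound from [13]. If $\Omega$ is Gaussian with $s\ge4d^\theta_{\rm eff}(B)+4z+2$ columns, then
$$\mathbb P\big(\|B-B\langle\Omega\rangle\|>\theta\big)\le e^{-z}. \tag{A.1}$$
To see this, suppose the norm exceeds $\theta$. Then some unit vector $x$ has $\Omega^TB^{1/2}x=0$ and $\|B^{1/2}x\|^2>\theta$. So $\ker\Omega^T$ meets
$$\mathcal T=\{y\in\operatorname{range}B:\ \|y\|=1,\ y^T(I+\theta B^\dagger)y\le2\}.$$
The Gaussian width $\mathrm w(\mathcal T)$ is at most $\sqrt{2d^\theta_{\rm eff}(B)}$. Gordon's inequality [9] gives
$$\mathbb E\min_{y\in\mathcal T}\|\Omega^Ty\|\ge\sqrt{s-1}-\mathrm w(\mathcal T)\ge\sqrt{2z}.$$
The minimum is $1$-Lipschitz in $\Omega$, so Gaussian concentration proves (A.1).

Write $L=\operatorname{lev}(A,W)=d^1_{\rm eff}(B)$. Given $R$, the statistic $k^{-1}\operatorname{tr}(\Psi^TR\Psi)$ is $\operatorname{tr}R$ times a convex combination of $\chi^2_k/k$ variables. By Jensen's inequality and the Chernoff bound, it lies in $[\frac12\operatorname{tr}R,\,2\operatorname{tr}R]$ except with probability $2e^{-k/11}$.

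If $L\le k$, then (A.1) gives $\|R\|\le1$ except with probability $e^{-k}$. As $R\preceq B$, we get $\operatorname{tr}R\le\sum_i\min\{\lambda_i(B),1\}\le2k$. The test then accepts.

Conversely, acceptance gives $\operatorname{tr}R\le8k$. Since $\lambda_{10k+i}(B)\le\lambda_i(R)$, it follows that $L\le18k$. When $L\le18k$, we have $d^{2^{-l}}_{\rm eff}(B)\le18\cdot2^lk$. Applying (A.1) with $z=2^lk$ gives $\|B-N_l\|\le2^{-l}$ for all $l\le J$, except with probability $2e^{-k}$.

Hence $0\preceq2^l(N_l-N_{l-1})\preceq2I$, which bounds $Z$. Finally, $\mathbb E_\nu\hat A=W^{1/2}N_JW^{1/2}$ by telescoping. ∎

### A.3. Proof of Proposition 4.4

We use the following consequence of the intrinsic matrix Bernstein inequality [12, Theorem 7.3.1]. Let $X_t$ be independent, with $0\preceq X_t\preceq\lambda I$ and $\sum_t\mathbb EX_t\preceq T\preceq I$. For $0<\epsilon\le1$,
$$\mathbb P\Big(\Big\|\sum_t(X_t-\mathbb EX_t)\Big\|\ge\epsilon\Big)\le8(1+\operatorname{tr}T)\,e^{-3\epsilon^2/(8\lambda)}. \tag{A.2}$$
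To obtain it, raise the top eigenvalue of $T$ to $1$ and use $\lambda$ times the result as the variance bound. The cited theorem requires $\epsilon\ge\sqrt\lambda+\lambda/3$, and outside that range the right side of (A.2) exceeds $1$.

Item 1 follows from (A.2) with $X_t=(H^\rho)^{-1/2}A_t(H^\rho)^{-1/2}$ and $\lambda=\tau/b$. Item 2 follows from concavity and Markov's inequality. Each fails with probability at most $0.01$. There are at most $qb$ probes, so by the choice of $k_0$ the events of Lemma 4.3 all hold except with probability $0.01$.

Put $\epsilon=\zeta/(8q)$. We show by induction on $r$ that
$$-2r\epsilon M_{r,j}\preceq P_{r,j}-M_{r,j}\preceq2r\epsilon M_{r,j}\quad\text{for all }j.$$
Condition on the samples, the earlier rounds, and the Gaussian matrices of round $r$. Suppose that item 2, the induction hypothesis, and the events of Lemma 4.3 for this round hold. The accepted samples and $M=M_{r,j}$ are now fixed, while the levels $\nu$ remain independent.

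A sample in a block $j'<j$ uses $W=P_{r-1,j'}/m\preceq2M/m$. For those accepted in round $r$, the matrices $X_t=M^{-1/2}Z_tM^{-1/2}$ therefore satisfy $0\preceq X_t\preceq(4J/m)I$. Since $\mathbb EZ_t\preceq A_t$, their means sum to at most $T=I-\rho M^{-1}$, and $\operatorname{tr}T\le D$.

By (A.2) and the choice of $m$, their fluctuation is at most $\epsilon$, except with probability $0.01/(q(h+1))$. The total bias of these sketches is at most $b2^{-J}\cdot2M/m\preceq\epsilon M$. Since $M_{r-1,j}\preceq M$, this completes the induction, and a union bound proves item 3.

For item 4, item 3 gives
$$\operatorname{lev}(A_t,P_{r-1,j}/m)\le2m\operatorname{lev}(A_t,M_{r-1,j})\le2m\theta_{r,j}.$$
If the sample is still pending, it is accepted by Lemma 4.3. ∎

### A.4. Proof of Proposition 4.5

Let $\mathbb P_A$ and $\mathbb E_A$ refer to a fresh sample $A=H_i/b$. Fix $1\le r\le q$, a block $j$, and one of the $h+1$ possible thresholds $\theta$. Call $A$ *light* if $\operatorname{lev}(A,M_{r-1,j})\le\theta$. Call it *heavy* if it is not light and $d^\rho_{\rm eff}(A)\le D$. Let $G$ be $\rho I$ plus the sum of the light samples in $S_j$.

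The whole history of blocks $0,\dots,j-1$ is independent of the samples in $S_j$. Condition on this history, which fixes both definitions. The expected number of heavy samples in $S_j$ is then $2^j\mathbb P_A(\text{heavy})$.

Next let $X_1,\dots,X_N$ be independent copies of $A\mathbf 1\{A\text{ light}\}$, where $N=2^j+1\le b$. By exchangeability, as in [3], and concavity,
$$\mathbb E\operatorname{lev}\Big(X_N,\ \rho I+\sum_{t<N}X_t\Big)=\frac1N\,\mathbb E\,d^\rho_{\rm eff}\Big(\sum_{t\le N}X_t\Big)\le\frac dN.$$
Apply Markov's inequality and a union bound over the $q(h+1)^2$ triples $(r,j,\theta)$. With probability at least $0.99$, every triple satisfies
$$\#\{\text{heavy samples in }S_j\}\le\Lambda2^j\mathbb P_A(\text{heavy}),\qquad \mathbb E_A\big[\operatorname{lev}(A,G)\mathbf 1\{A\text{ light}\}\big]\le\Lambda D2^{-j}. \tag{A.3}$$

Intersect this event with that of Proposition 4.4. Set $\phi_{0,j}=1$, and let $\phi_{r,j}=\mathbb P_A(\text{heavy})$ for the triple $(r,j,\theta_{r,j})$. By item 2 of Proposition 4.4, every sample is light or heavy. By item 4, the number $n_{r,j}$ of pending samples is at most $\Lambda2^j\phi_{r,j}$.

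If $2n_{r,j}\le K$, then $\theta_{r+1,j}\ge D$. No matrix is heavy for this threshold, because $\operatorname{lev}(A,M_{r,j})\le d^\rho_{\rm eff}(A)$. Thus $\phi_{r+1,j}=0$. As $K\ge4\Lambda\beta$, this proves (4.1).

Inequality (4.2) is trivial if $r=0$ or $2n_{r,j}\le K$. Otherwise $\theta_{r+1,j}\ge KD/(2n_{r,j})$. By item 4, $M_{r,j}$ dominates the matrix $G$ of the triple $(r,j',\theta_{r,j'})$. So a matrix that is heavy for $(r+1,j)$ is either heavy for $(r,j')$, or is light for $(r,j')$ and has $\operatorname{lev}(A,G)>\theta_{r+1,j}$. By (A.3),
$$\phi_{r+1,j}\le\phi_{r,j'}+\frac{\Lambda D2^{-j'}}{\theta_{r+1,j}}\le\phi_{r,j'}+\frac{2\Lambda^22^{j-j'}}K\,\phi_{r,j}.$$
This is (4.2). ∎

### A.5. Proof of Lemma 4.6

We induct on $r$, starting from $\Delta_0=0$. Let $V_i$ hold the queries to component $i$ in the first $r$ rounds. The answers $Y_i=H_iV_i$ lie in the space
$$\mathcal Y_i=\{Y:\ V_i^TY\text{ is symmetric}\}.$$

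*The posterior.* Given $\omega$, the $H_i$ are independent nondegenerate Gaussians on the space of symmetric matrices. Each is an affine function of the standard Gaussian vector $z_i=(X_i,Z_{i,0},\dots,Z_{i,h})$. Let $L_i(\omega)$ be the density of $H_iV_i$ on $\mathcal Y_i$, computed as if $V_i$ were fixed, and evaluated at $Y_i$.

Every query is a function of earlier answers. The chain rule therefore shows that the likelihood of all the answers is $L=\prod_iL_i$, up to a factor independent of $\omega$.

Whether a given set of coordinates is the disclosed set is determined by the answers and the coordinates in that set. So, given $\mathcal G_r$, the undisclosed coordinates have law $\pi_L\propto L\,d\pi$, where $\pi$ is their prior. Let $\omega'$ be obtained by redrawing them from $\pi$. Then
$$\Delta_r\le\operatorname{TV}(\pi_L\otimes\pi,\ \pi\otimes\pi_L)=\mathbb E\big[(1-L(\omega')/L(\omega))_+\,\big|\,\mathcal G_r\big].$$
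It suffices to show that $L_i(\omega')/L_i(\omega)\to1$ in probability for each $i$.

The ratio equals $1$ if the component is unqueried, exhausted, or halted at layer $h$. Suppose that it halted at a layer $\ell<h$ in round $r$. Write $U=U_{i,\ell}$ and $V=V_i$.

*The halting layer sees every query.* The matrix $V$ is $\mathcal G_{r-1}$-measurable. Under the prior, each frame $\Gamma$ that is undisclosed after round $r-1$ makes $\Gamma^TV$ a Gaussian matrix. By the induction hypothesis and a union bound over the finitely many frames, $1/\sigma_{\min}(\Gamma^TV)=O_P(1)$ simultaneously for all fresh frames with at least $N_i$ columns.

One such frame is part of $U$. So $U^TV$ has full column rank with probability $1-o(1)$, and $R=U^TV(V^TUU^TV)^{-1}$ satisfies $\|R\|=O_P(1)$.

*Its noise covers every possible answer.* Given $Y\in\mathcal Y_i$, set
$$Z=\big(Y-\tfrac12URV^TY\big)R^T.$$
Since $R^TU^TV=I$ and $V^TY$ is symmetric, we have $(UZ^T+ZU^T)V=Y$. The noise map of layer $\ell$ thus has a right inverse of norm $O_P(1)$. Hence the covariance $C$ of the density $L_i(\omega)$ satisfies $\|C^{-1}\|=O_P(\sigma_\ell^{-2})$.

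*Deeper layers are invisible.* Let $\bar Y$ be the mean of that density, and let $\bar Y',C'$ be the mean and covariance under $\omega'$. Layers $0,\dots,\ell$ agree under $\omega$ and $\omega'$. Therefore
$$\|\bar Y-\bar Y'\|=O_P(\sigma_{\ell+1}^3),\qquad\|C-C'\|=O_P(\sigma_{\ell+1}^2).$$
Because $\sigma_\ell=\sigma_{\ell+1}^4$, we get $C^{-1/2}(\bar Y-\bar Y')\to0$ and $C^{-1/2}C'C^{-1/2}\to I$ in probability.

Finally, $Y_i-\bar Y=\mathcal Lz_i$ for a linear map with $\mathcal L\mathcal L^T=C$. Hence $\|C^{-1/2}(Y_i-\bar Y)\|\le\|z_i\|=O_P(1)$, however $V$ was chosen. The formula for the Gaussian density now gives $L_i(\omega')/L_i(\omega)\to1$ in probability. ∎

### A.6. Proof of Proposition 4.7

Condition on $\mathcal G_r$, which determines the query counts $N_i$ through round $r+1$. By Lemma 4.6, we may give the undisclosed coordinates their prior law, at a cost of $o(1)$ in probability.

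Fix $\ell'\le\ell<\ell''\le h$. We bound the conditional mean of $2^{\ell''}\mu_{r+1}(\ell'')$ by considering two kinds of components.

*Layer $\ell'$ is already disclosed.* Let $\ell_i\ge\ell'$ be the last disclosed layer of such a component. It has layer $\ell''$ with probability at most $2^{\ell_i-\ell''}$. These components contribute at most $\sum_i2^{\ell_i}\le\Phi_r(\ell')$.

*Layer $\ell'$ is not yet disclosed.* To be counted, such a component must not be exhausted and must have $N_i\ge1$. It must have layer $\ell''$, which has probability at most $2^{\ell'-\ell''}$. It must also pass layer $\ell$ without halting, which is a condition on its labels alone.

If $N_i\le w$, choose $k$ with $N_i\le w2^{-k}<2N_i$. Passing requires that the frame $\Gamma_{\ell,k,s_{i,\ell,k}}$ is not fresh. At most $\mu_r(\ell)$ of the $2^k$ frames of this type have been disclosed, so this has probability at most $2\mu_r(\ell)N_i/w$. If $N_i>w$, bound the probability by $N_i/w$.

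Labels and coins are independent, and $\sum_iN_i\le\beta w$. These components therefore contribute at most $2^{\ell'+1}\beta\max\{1,\mu_r(\ell)\}$.

Sum over the at most $h$ values of $\ell''$, and use $\mu_r(\ell)\le2^{-\ell}\Phi_r(\ell)$. The conditional mean of $\Phi_{r+1}(\ell+1)$ is at most $h$ times the bracket in (4.6). Markov's inequality and a union bound over the at most $qh^2$ triples $(r,\ell',\ell)$ complete the proof. ∎
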